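# Exploratory Grasping with Hidden Poses: The Price of Replanning under Reversible Toppling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Exploratory Grasping, a robot learns to pick up an unknown object by trial and error. A success is followed by a new drop, and a failure may topple the object. Existing guarantees require the robot to recognize the object's stable pose. We remove this requirement and allow arbitrary unknown camera and touch sensors with finitely many outputs. We assume instead that toppling satisfies detailed balance with respect to the landing probabilities, that one known grasp always fails, and that random grasping succeeds in bounded expected time.

In this setting, the cost of learning is governed by the number $r$ of plans that a policy may adopt between two successes. Let $n$ be a known bound on the numbers of poses, grasps and sensor outputs, the random-grasping time, and the inverse accuracy. We show that $n^{O(r)}$ attempts suffice to approach the success rate of the best $r$-plan policy. We also show that $n^{\Omega(r)}$ attempts are necessary, for all $r$ between a constant and a fixed power of $n$. Thus a robot without sensors learns a near-optimal policy in polynomially many attempts, while learning to use unrestricted feedback can take exponentially many. If detailed balance is weakened to stationarity, the cost can be exponential already for two plans. All bounds count grasp attempts and place no limit on computation.

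## 1 Introduction

Danielczuk et al. [1] introduced Exploratory Grasping to study how a robot can learn to grasp an object on which general-purpose planners fail. Their algorithm, BORGES, runs a separate bandit in each stable pose, so it must know which pose the object is in. However, two poses can look alike and need different grasps. A robot that cannot tell them apart must reason from sequences of failures, images and contacts. It then faces a partially observable Markov decision process (POMDP).

Learning a POMDP can take a number of trials exponential in the horizon [6]. The usual remedy is to assume that the sensors reveal the hidden state in a statistical sense [7, 8, 9], which is again an assumption about perception. We ask what can be learned with no such assumption.

Our answer rests on an experiment. The robot plays a sequence of grasps, fails once on purpose, and then plays a second sequence backwards. If toppling is reversible, this measures the inner product between what the two sequences reveal about the pose. The experiment works for sequences that are fixed in advance. It does not work for a policy that reacts to its sensors, because the reversed policy would have to react to readings it has not yet received. We show that this obstacle is real and determine its cost.

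This paper contributes:

1. An algorithm, Mirror Experiments for Reversible Grasp Exploration (MERGE), which competes with every $r$-plan policy after $n^{O(r)}$ attempts under the assumptions of Section 3.2 (Theorem 5.4). The bound involves no observability constant, separation, mixing time or smallest landing probability.
2. A polynomial bound for learning the optimal sensorless policy under the same assumptions (Corollary 5.5).
3. A lower bound of $n^{\Omega(r)}$ under the same assumptions, for $74\le r\le cn^{1/10}$ with an absolute constant $c>0$ (Theorem 4.2). It holds even though the choice of grasp has no effect on toppling.
4. An exponential lower bound for $r=2$ when the landing distribution is only required to be stationary (Theorem 4.3).

## 2 Related Work

BORGES [1] and its extension to large grasp sets [2] both identify the current pose before each attempt. Classical sensorless manipulation [3, 4] does without perception, but plans from a known model. Murali et al. [5] study learned regrasping from touch experimentally.

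Polynomial sample bounds are known for POMDPs whose observations satisfy rank or revealing conditions [7, 8], and for bandits driven by a hidden Markov chain under a similar condition [9]. Our sensors need not satisfy any of these. For a hidden state that never changes, Kwon et al. [10] need no separation, but their bound is exponential in the smaller of the horizon and the number of states. They compete with all policies, whereas we let the state move and count the plans. With neither toppling nor sensors, our problem contains min-sum set cover, which is NP-hard to approximate within any factor below 4 [12]. Streeter and Golovin [11] attain that factor online. We attain a factor near 1 by allowing unlimited computation.

Several of our tools have precedents. The positivity of correlations between an observable and its time reversal is known as reflection positivity [13]. Growing a set of tests from counterexamples comes from automata learning [14]. The closest noise-tolerant version we know is that of Golowich, Liu and Shetty [15], which has query access to conditional log-probabilities. Our determinant potential is standard in linear bandits [16]. Lemma 4.1 uses barycentric spanners [17], and Kwon et al. [18] also evaluate a policy through concatenated segments of others. Our lower bounds hide a sum along a trajectory, as in the parity construction of Mossel and Roch [19]. The new element there is a way to make the sum computable in only one direction while the hidden chain remains reversible.

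## 3 Exploratory Grasping with Hidden Poses: Problem Statement

### 3.1 Exploratory Grasping as a POMDP

An object has at most $N$ stable poses, with positive landing probabilities $\lambda_s$. The robot has $K$ grasps. The object starts in a pose drawn from $\lambda$, and a timestep in pose $s$ proceeds as follows.

1. The robot sees an image $i\in\mathcal I$, drawn from a distribution that depends on $s$.
2. It chooses a grasp $a$, which succeeds with probability $\phi_{s,a}$.
3. After a success, the object is dropped into a new pose drawn independently from $\lambda$.
4. After a failure, the robot receives a touch reading $o\in\mathcal O$, drawn from a distribution that depends on $(s,a)$. The object then moves to pose $s'$ with probability $\delta_{s,s'}$.

All these distributions are unknown, and together they form a *model*. Put $Y=|\mathcal I||\mathcal O|$. The MDP of [1] is the case in which the image equals the pose. The sensorless case is $Y=1$.

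### 3.2 Assumptions

**Assumption 3.1. Reversible Toppling:** $\lambda_s\delta_{s,s'}=\lambda_{s'}\delta_{s',s}$ for all $s,s'$.

This holds if the object never topples, or if it rocks symmetrically between equally likely poses. It also holds if a failure makes the object land afresh with a fixed probability, which includes the equality case of the toppling assumption in [1]. It excludes one-way toppling.

**Assumption 3.2. Deliberate Failure:** One known grasp $\perp$ has $\phi_{s,\perp}=0$ for all $s$.

**Assumption 3.3. Recovery:** From every pose, uniformly random grasps produce a success within at most $L$ attempts in expectation. The bounds $N$ and $L$ are known.

If every pose has a grasp of quality at least $\epsilon$, as in the analysis of [1], one can take $L=K/\epsilon$.

### 3.3 Learning Objective

A *plan* is an infinite sequence of grasps. An *$r$-plan policy* adopts a plan after seeing the first image of a drop. After any later image it may adopt a new plan, using everything observed in that drop, but it adopts at most $r$ plans per drop. Policies may be randomized. Let $\tau$ be the number of attempts until success, and define

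$$\tau_r^*=\inf_{r\text{-plan }\pi}\mathbb E^\pi[\tau],\qquad J_r^*=1/\tau_r^*.$$

Drops are independent, so $J_r^*$ is the best long-run success rate among $r$-plan policies. We write $J_\infty^*$ when the number of plans is unlimited.

The learner itself is unrestricted. Let $J_T$ be its expected fraction of successes in its first $T$ attempts. Given $\theta\in(0,1/2)$, we ask how large $T$ must be to guarantee $J_T\ge(1-\theta)J_r^*$. Throughout, $n=\max\{N,K,Y,L,1/\theta\}$.

## 4 The Cost of Replanning

### 4.1 From Fixed Sequences to Plans

A *letter* $x=(a,i,o)$ records one failed attempt, and a *history* is a finite sequence of letters. Let $F(u)$ be the probability of obtaining history $u$ when its grasps are played after a fresh drop.

**Definition 4.1.** A *test* $f$ of length $t$ consists of a sequence of $t$ grasps and a function from the histories with those grasps to $[-1,1]$. Its value is $F(f)=\sum_u f(u)F(u)$.

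The next lemma holds without any of the assumptions in Section 3.2. All proofs are in the supplementary material.

**Lemma 4.1.** Let $H\ge1$. Suppose two models with at most $N$ poses satisfy $|F(f)-F'(f)|\le\eta$ for every test of length at most $rH$. Then for every $r$-plan policy and every $t\le H$, their probabilities of the event $\{\tau>t\}$ differ by at most $(4N^2YH)^r\eta$.

Each plan therefore magnifies errors by at most a polynomial factor, however long the plan runs.

### 4.2 Lower Bounds

A polynomial factor per plan is unavoidable, even for reversible objects.

**Theorem 4.2.** Let $d\ge3$, let $q\ge300d$ be prime, and let $r\ge24d+2$. There is a family of models satisfying Assumptions 3.1–3.3, with $N,K,Y,L\le2q^{10}$, that has the following property. For every learner and every $T$ with $q\le T\le q^{d-1}/2$, some model in the family has
$$J_T\le\tfrac12J_r^*.$$

Taking $d=\lfloor(r-2)/24\rfloor$ gives the bound $n^{\Omega(r)}$ for $74\le r\le cn^{1/10}$. Taking $d=\lfloor q/300\rfloor$ shows that competing with $J_\infty^*$ requires $\exp(n^{\Omega(1)})$ attempts.

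The usual hard instance drives the hidden state through a long sequence of stages. A stationary reversible chain has no net drift, so we let the robot's *knowledge* advance instead. The pose carries a random polynomial that is repeatedly replaced. A correct probe converts knowledge of the old polynomial at $\ell-1$ into knowledge of the new one at $\ell$. Moving up in this way requires a tag that the robot has already seen. Moving down, as a mirror experiment would, requires a tag that it has not yet seen.

A simpler version of the construction shows that Assumption 3.1 cannot be replaced by stationarity.

**Theorem 4.3.** If Assumption 3.1 is replaced by $\sum_s\lambda_s\delta_{s,s'}=\lambda_{s'}$ for all $s'$, then Theorem 4.2 holds with $r=2$, for every $d\ge3$ and prime $q\ge300d$.

## 5 Mirror Experiments for Reversible Grasp Exploration (MERGE)

For functions on poses, write $\langle y,y'\rangle=\sum_s\lambda_sy(s)y'(s)$. By Assumption 3.1, the matrix $\delta$ is a self-adjoint contraction for this inner product. For a letter $x=(a,i,o)$, let $D_x$ be the diagonal matrix whose entry at $s$ is the probability of seeing $i$, failing with $a$, and reading $o$. Put $A_x=\delta D_x$, so that $\|A_x\|\le1$ and $A_x^*=D_x\delta$. For $u=x_1\cdots x_t$, define

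$$\alpha(u)=A_{x_t}\cdots A_{x_1}\mathbf 1,\qquad \beta(u)=A_{x_1}^*\cdots A_{x_t}^*\mathbf 1 .$$

Then $\beta(u)(s)$ is the probability of obtaining $u$ from pose $s$, and $F(uw)=\langle\alpha(u),\beta(w)\rangle$.

The *vector* of a test is $v(f)=\sum_uf(u)\alpha(u)$, so $F(f)=\langle v(f),\mathbf 1\rangle$. The empty test has length zero and vector $\mathbf 1$. For a letter $x$, let $fx$ be the test that appends the grasp of $x$, pays $f(u)$ on the history $ux$, and pays zero otherwise. Then $v(fx)=A_xv(f)$.

**Lemma 5.1. Mirror Experiment.** Under Assumptions 3.1 and 3.2, every test has $\|v(f)\|\le1$. Given tests $f$ and $g$, start from a fresh drop and play the grasps of $f$, then $\perp$, then the grasps of $g$ in reverse order. If some attempt succeeds, stop and output zero. Otherwise output $f(u)g(w)$, where $u$ is the history before the inserted $\perp$ and $w$ is the reversal of the history after it. The expected output is $\langle v(f),v(g)\rangle$.

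MERGE maintains a list $B$ of tests that contains the empty test. Let $B^+$ be the list $B$ followed by all tests $fx$ with $f\in B$ and $x$ a letter. Let $G$ be the Gram matrix of the vectors of $B^+$. Fix $\mu\in(0,1]$, put $Vc=\sum_{f\in B}c_fv(f)$, and define

$$\|y\|_B^2=\min_c\Big(\|c\|_2^2+\mu^{-1}\|y-Vc\|^2\Big)=\big\langle y,(VV^*+\mu I)^{-1}y\big\rangle. \tag{1}$$

A test is *covered* if $\|v(f)\|_B\le1$. This notion refers to the true model and is used only in the analysis.

A *candidate* is any model with at most $N$ poses that satisfies Assumptions 3.1 and 3.2. We mark its quantities with primes.

**Definition 5.1.** Let $f$ be a test with grasps $a_1,\dots,a_t$, and fix a candidate. For $1\le j\le t$, a letter $x$ with grasp $a_j$, and a pose $s$ of the candidate, define a test with grasps $a_1,\dots,a_{j-1}$ by
$$f_{j,x,s}(p)=\sum_u\beta'(u)(s)\,f(pxu).$$
The sum is over histories with grasps $a_{j+1},\dots,a_t$. The tests $f_{j,x,s}$ and $f_{j,x,s}x$ are the *witnesses* of $f$ for this candidate.

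Witnesses take values in $[-1,1]$ because $\sum_u\beta'(u)(s)\le1$. There are at most $2tYN$ of them, and they can be computed without knowing the true model.

**Lemma 5.2.** Suppose Assumptions 3.1 and 3.2 hold, and a candidate satisfies $\|G'-G\|_{\rm op}\le\mu$. Let $f$ be a test of length $t\ge1$ whose witnesses for this candidate are all covered. Then
$$|F(f)-F'(f)|\le7tY\sqrt{N\mu}.$$

So a candidate that fits the mirror experiments but makes a wrong prediction always supplies an uncovered test. This leads to the following algorithm.

**MERGE**, with length $\Lambda\ge1$ and accuracy $\eta\in(0,1]$. Set $\mu=\eta^2/(196\Lambda^2Y^2N)$, and let $B$ contain only the empty test. Repeat:

1. Estimate $G$ by mirror experiments, to within $\mu/2$ in operator norm. After an experiment with no success, play random grasps until one succeeds.
2. Call a candidate *consistent* if its matrix $G'$ is within $\mu/2$ of the estimate.
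3. If two consistent candidates differ by more than $\eta$ on some test of length at most $\Lambda$, add that test's witnesses for both candidates to $B$. Otherwise return any consistent candidate.

The search in step 3 is a finite problem in the first-order theory of the reals. It uses no grasp attempts.

**Theorem 5.3.** Under Assumptions 3.1–3.3, MERGE can be run with $\mathrm{poly}(N,K,Y,L,\Lambda,1/\eta,\log(1/\theta))$ attempts in expectation. With probability at least $1-\theta$, it returns a candidate with $|F(f)-F'(f)|\le\eta$ for every test of length at most $\Lambda$.

Combining this with Lemma 4.1 gives the main upper bound.

**Theorem 5.4.** There is an absolute constant $C$ with the following property. For every $r\ge1$ and $\theta\in(0,1/2)$, there is a learner that, on every model satisfying Assumptions 3.1–3.3, achieves
$$J_T\ge(1-\theta)J_r^*\qquad\text{for all }T\ge n^{Cr}.$$

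By Theorem 4.2, the exponent is optimal up to a constant factor for $74\le r\le cn^{1/10}$.

Without sensors, a failure tells the robot only that the drop continues. Every deterministic policy is then a single plan, so $J_\infty^*=J_1^*$.

**Corollary 5.5.** Under Assumptions 3.1–3.3, a robot that observes only success and failure can achieve $J_T\ge(1-\theta)J_\infty^*$ for all $T\ge\mathrm{poly}(N,K,L,1/\theta)$.

## 6 Future Work

The constants in our upper and lower exponents are far apart, and MERGE is not a practical algorithm. The hardness of min-sum set cover prevents efficient near-optimal planning in general, but mirror experiments could be paired with heuristic planners. Our hard instances are abstract pose models, and we have not shown that polyhedra realize them. They also use touch in an essential way. The exact cost of replanning with a camera alone is not determined here.

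# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 4.1

For $u=x_1\cdots x_t$, let $P(u)$ be the block-diagonal matrix whose two blocks are the products $D_{x_1}\delta\cdots D_{x_t}\delta$ in the two models, with $D_x$ as in Section 5. Then $P(uw)=P(u)P(w)$, and $F(u)-F'(u)=\psi(P(u))$ for a fixed linear functional $\psi$. For a test $g$, put $P(g)=\sum_ug(u)P(u)$.

The matrices $P(g)$ of tests of length at most $H$ form a compact set, whose span has dimension $m\le2N^2$. From this set, choose a basis $P(g_1),\dots,P(g_m)$ of the span with the largest absolute determinant. Let $c_1,\dots,c_m$ be the coordinate functionals of this basis. By Cramer's rule, $|c_k(P(g))|\le1$ for every test $g$ of length at most $H$. Choosing $g(u)=\operatorname{sign}c_k(P(u))$ gives

$$\sum_u|c_k(P(u))|\le1, \tag{2}$$

where the sum is over the histories with any one grasp sequence of length at most $H$.

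It suffices to treat a deterministic policy. Its probability of $\{\tau>t\}$ is the sum of $F(u)$ over the histories of length $t$ consistent with it. Cut such a history just before each letter at which a new plan begins, and pad with empty pieces to write $u=u_1\cdots u_r$. Then

$$F(u)-F'(u)=\sum_{k_1,\dots,k_r}\Big(\prod_{j=1}^rc_{k_j}(P(u_j))\Big)\,\psi\big(P(g_{k_1})\cdots P(g_{k_r})\big).$$

Each last factor is the difference between the two models on a concatenation of $r$ tests. This is a test of length at most $rH$, so the factor has absolute value at most $\eta$.

Given $u_1,\dots,u_{j-1}$, the grasps of $u_j$ are determined by its length and its first image. Hence at most $1+|\mathcal I|H\le2YH$ grasp sequences are possible for $u_j$. Applying (2) to $u_r$, then to $u_{r-1}$, and so on, gives
$$\sum_u\prod_{j=1}^r|c_{k_j}(P(u_j))|\le(2YH)^r .$$
There are at most $(2N^2)^r$ index tuples, and the bound follows. ∎

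### A.2 Proof of Theorem 4.2

**The models.** A *label* $z=(p,b)$ consists of a *tag* $p\in\mathbb F_q$ and a polynomial $b$ over $\mathbb F_q$ of degree at most 3. There are $Z=q^5$ labels and two kinds of poses:

- A *rest pose* $(\sigma,z)$ has a side $\sigma\in\{0,1\}$ and one label. Its landing probability is $1/(4Z)$.
- A *bridge* $(z_0,z_1)$ has a label $z_\sigma=(p_\sigma,b_\sigma)$ on each side. Its landing probability is $1/(2Z^2)$.

The rest pose $(\sigma,z)$ topples to a bridge with $z$ on side $\sigma$ and a fresh uniform label on the other side. A bridge topples to $(0,z_0)$ or $(1,z_1)$ with equal probability. Every transition carries flow $1/(4Z^2)$ in each direction, so Assumption 3.1 holds.

The camera shows $(\sigma,p,b(0))$ in a rest pose and a blank image on a bridge. The grasps are as follows.

- The grasp $\perp$ always fails.
- For each $y\in\mathbb F_q$ there is a *lift*, which succeeds exactly in the rest poses with $b(3d)=y$.
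- For each $\ell\in\{1,\dots,3d\}$, $\sigma\in\{0,1\}$ and $k\in\mathbb F_q$ there is a *probe* $(\ell,\sigma,k)$, which always fails.

Call an index $\ell$ *middle* if $d<\ell\le2d$. A model in the family is specified by a secret $\kappa\in\mathbb F_q^{3d}$ that vanishes outside the middle indices. A probe is *live* if it is applied on a bridge and

$$k=p_\sigma+\kappa_\ell. \tag{3}$$

A live probe returns the reading $b_{1-\sigma}(\ell)-b_\sigma(\ell-1)$. Every other failure returns an independent uniform element of $\mathbb F_q$.

We have $N=2q^5+q^{10}$, $K=1+q+6dq$ and $Y=(2q^2+1)q$. Rest poses and bridges alternate, and a random grasp succeeds in a rest pose with probability $1/K$. So we may take $L=2K$. All four numbers are at most $2q^{10}$.

**Step 1: a good policy.** If the drop starts on a bridge, play $\perp$. In the first rest pose, the image gives $b(0)$.

Suppose the robot is in the rest pose $(\sigma,(p,b))$ and knows $b(\ell-1)$. It performs a *trial*, which consists of $\perp$ followed by the probe $(\ell,\sigma,p+\kappa_\ell)$. The next image shows whether the side has changed. If it has, adding the reading to the known value gives the new polynomial's value at $\ell$. If it has not, the label is unchanged and the robot tries again. Once the robot knows the value at $3d$, it lifts successfully. If this has not happened after $24d$ trials, it plays uniformly random lifts, which succeed within $2q$ attempts in expectation.

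This policy uses at most $24d+2$ plans. Each trial advances with probability $1/2$, so the expected number of trials is at most $6d$. By Hoeffding's inequality, $24d$ trials are insufficient with probability at most $e^{-27d/4}$. Therefore
$$\mathbb E[\tau]\le12d+2+2qe^{-27d/4}\le q/8,$$
and $J_r^*\ge8/q$ for every secret.

**Step 2: the law of the readings.** Define the *null model* in the same way, except that probes with a middle index are never live. This step applies both to the null model and to each model in the family.

Within a drop, call a bridge visit a *move* if the bridge is entered from one side and left by the other. Any other bridge visit, including one at the start of a drop, contains a freshly drawn label that is never used again. Its reading is uniform and independent of everything else.

Let $z^0,z^1,\dots$ be the successive labels of the rest poses, so that move $j$ goes from $z^{j-1}$ to $z^j$. Give the *node* $(j,\ell)$, at *level* $\ell\in\{0,\dots,3d\}$, the value $b^j(\ell)$. Nodes at levels $0$ and $3d$ are *terminal*. A probe $(\ell,\sigma,k)$ at move $j$ defines an edge:

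- If $\sigma$ is the side of $z^{j-1}$, the edge goes *up* from $(j-1,\ell-1)$ to $(j,\ell)$.
- If $\sigma$ is the side of $z^j$, the edge goes *down* from $(j-1,\ell)$ to $(j,\ell-1)$.

If the probe is live, its reading is the value at the upper end minus the value at the lower end.

Fix the grasps, sides and tags. At most four values of $b^j$ then matter: the two terminal values and those used by moves $j$ and $j+1$. Values of $b^j$ at four distinct points are independent and uniform. We may therefore treat *all* node values as independent and uniform. This preserves the probability of every sequence of observations given its grasps, so it also preserves the law of any adaptive learner's run.

A *chain* is a run of consecutive moves whose edges form a path between two terminal nodes, with no terminal node in its interior. It is *live* if all its probes are live.

*Claim.* Given all sides, tags and terminal values, each reading is uniform and independent of the earlier readings, unless it belongs to the last move of a live chain. In that case it is determined by the chain's terminal values and its earlier readings.

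Only the reading of a live move needs an argument. If its edge ends at a non-terminal node, the value of that node has not yet been used, so the reading is uniform. Otherwise follow live edges backwards in time. Each node has at most one incoming and one outgoing edge. If we reach a terminal node, we have found a live chain, and its signed readings telescope. If not, add a common constant to the values of the non-terminal nodes on the path. This shifts the current reading and changes no earlier one, so the current reading is uniform. The claim follows.

**Step 3: the null model is slow.** In the null model, add an independent uniform $c\in\mathbb F_q$ to the values of all nodes of one drop at levels $2d,\dots,3d$. This preserves the law of the drop. It changes no image and no reading, because no live edge joins these levels to lower ones.

Consider the grasps that the learner would play if every lift were reported to fail. They do not depend on $c$, and each of them succeeds for at most one value of $c$. Thus, conditionally on all earlier drops, $\Pr[\tau\le t]\le t/q$. It follows that $\mathbb E[\min(\tau,q)]\ge q/2$.

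Let $W_T$ be the number of successes in $T$ attempts. The lengths of the first $W_T+1$ drops, each truncated at $q$, sum to at most $T+q$. Since $W_T+1$ is a bounded stopping time, $(\mathbb E[W_T]+1)\,q/2\le T+q$. In the null model, therefore,

$$J_T\le2/q+1/T. \tag{4}$$

**Step 4: the secret stays hidden.** Draw the $d$ middle entries of $\kappa$ uniformly. Using the claim, run the learner on model $\kappa$ and on the null model with the same sides, tags, terminal values, uniform readings and internal randomness. The null run is independent of $\kappa$.

The two runs agree until the null run completes a chain that contains a middle probe and whose probes all satisfy (3). Fix the timestep $t\le T$ of the first move of such a chain. There are two cases.

*The chain starts at level $3d$ or ends at level $0$.* Since it contains a middle probe, it has at least $d$ downward edges. Hence the first $d$ downward moves from time $t$ onward all satisfy (3). At a downward move, $p_\sigma$ is the tag of the fresh label. This tag is uniform and independent of the past, the chosen probe, the secret and the sequence of sides. So this case has probability at most $q^{-d}$.

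*The chain goes from level $0$ to level $3d$.* It then uses every middle index. For each middle $\ell$, the first move from time $t$ onward that is probed with index $\ell$ must have $k-p_\sigma=\kappa_\ell$. These $d$ differences are determined by the null run, which is independent of $\kappa$. So this case also has probability at most $q^{-d}$.

The runs therefore differ within $T$ attempts with probability at most $2Tq^{-d}$. By (4), the average of $J_T$ over secrets is at most
$$\frac2q+\frac1T+\frac{2T}{q^{d}}\le\frac4q\qquad\text{for }q\le T\le q^{d-1}/2.$$
Some secret has $J_T\le4/q$, and Step 1 completes the proof. ∎

### A.3 Proof of Theorem 4.3

Remove the sides and tags from the construction above. A rest pose is now a polynomial $b$, and a bridge is an ordered pair $(b,\tilde b)$. Each kind of pose receives total landing probability $1/2$, spread uniformly. Toppling takes $b$ to $(b,\tilde b)$ with $\tilde b$ fresh, and takes $(b,\tilde b)$ to $\tilde b$. The landing distribution is stationary. A probe $(\ell,k)$ on a bridge is live if $k=\kappa_\ell$, and it then returns $\tilde b(\ell)-b(\ell-1)$.

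Two plans now suffice. The first image shows whether the object is on a bridge. The first plan applies the $3d$ correct probes in order, on the bridges that follow the first rest pose, and plays $\perp$ otherwise. The second plan makes the correct lift. Hence $\tau_2^*\le6d+2\le q/8$.

Steps 2–4 apply as before. Every edge goes up, so only the second case of Step 4 occurs. ∎

### A.4 Proof of Lemma 5.1

Let $w^R$ denote the reversal of $w$. Since $\delta\mathbf 1=\mathbf 1$, the definitions give $\alpha(w)=\delta\beta(w^R)$. These functions are nonnegative, and their sum over histories with fixed grasps is at most $\mathbf 1$. Hence $|v(f)|\le\mathbf 1$ pointwise.

The matrices $D_x$ of the letters with grasp $\perp$ sum to the identity. Summing over these letters gives
$$\sum_xF(uxw^R)=\langle\alpha(u),\delta\beta(w^R)\rangle=\langle\alpha(u),\alpha(w)\rangle.$$
Multiply by $f(u)g(w)$ and sum over $u$ and $w$. ∎

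### A.5 Proof of Lemma 5.2

The minimizer in (1) is $c(y)=V^*(VV^*+\mu I)^{-1}y$, which is linear in $y$. It satisfies

$$\|c(y)\|_2\le\|y\|_B,\qquad\|y-Vc(y)\|\le\sqrt\mu\,\|y\|_B. \tag{5}$$

For coefficients $\gamma$ indexed by $B^+$, the hypothesis on the Gram matrices gives

$$\Big\|\sum_g\gamma_gv'(g)\Big\|'^{\,2}\le\Big\|\sum_g\gamma_gv(g)\Big\|^2+\mu\|\gamma\|_2^2. \tag{6}$$

Thus approximate linear relations in the true model also hold in the candidate.

Define the linear map $R_xy=V'c(A_xy)-A_x'V'c(y)$, and suppose that $\|y\|_B\le1$ and $\|A_xy\|_B\le1$. The corresponding combination in the true model is
$$\big(Vc(A_xy)-A_xy\big)+A_x\big(y-Vc(y)\big),$$
which has norm at most $2\sqrt\mu$ by (5). Its coefficient vector has squared norm at most 2. By (6),

$$\|R_xy\|'\le\sqrt{6\mu}. \tag{7}$$

We now interpolate between the two models. For $0\le j\le t$, set
$$\Phi_j=\sum_{|p|=j,\ |u|=t-j}f(pu)\,\big\langle V'c(\alpha(p)),\beta'(u)\big\rangle',$$
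where $pu$ ranges over the histories with the grasps of $f$.

*Consecutive terms.* Using $\alpha(px)=A_x\alpha(p)$, $\beta'(xu)=A_x'^*\beta'(u)$ and linearity,
$$\Phi_j-\Phi_{j-1}=\sum_{p,x,u}f(pxu)\,\langle R_x\alpha(p),\beta'(u)\rangle'=\sum_{x,s}\lambda_s'\,\big(R_xv(f_{j,x,s})\big)(s).$$
Every function $h$ satisfies $\lambda_s'|h(s)|\le\sqrt{\lambda_s'}\,\|h\|'$, and $\sum_s\sqrt{\lambda_s'}\le\sqrt N$. The witnesses are covered, so (7) applies to each term. There are $Y$ choices of $x$, and therefore
$$|\Phi_j-\Phi_{j-1}|\le Y\sqrt{6N\mu}.$$

*The first term.* We have
$$\Phi_0-F'(f)=\Big\langle V'c(\mathbf 1)-\mathbf 1,\ \sum_uf(u)\beta'(u)\Big\rangle'.$$
The second vector has norm at most 1. The empty test is in $B$, so $\|\mathbf 1\|_B\le1$. The first vector is thus a combination whose coefficient vector has norm at most 2. By (5) and (6), it has norm at most $\sqrt{5\mu}$.

*The last term.* For any pose $s$ of the candidate, $v(f)=\sum_xv(f_{t,x,s}x)$. Hence $\|v(f)\|_B\le Y$. Put $c=c(v(f))$, so that $\Phi_t=\langle V'c,\mathbf 1\rangle'$. The Gram hypothesis gives $|\Phi_t-\langle Vc,\mathbf 1\rangle|\le\mu Y$, and (5) gives $|\langle Vc,\mathbf 1\rangle-F(f)|\le\sqrt\mu\,Y$.

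Adding these estimates,
$$|F(f)-F'(f)|\le\sqrt\mu\,\big(\sqrt5+2Y+tY\sqrt{6N}\big)\le7tY\sqrt{N\mu}.\qquad∎$$

### A.6 Proof of Theorem 5.3

Suppose first that all estimates in step 1 are accurate. The true model is then consistent, so a returned candidate has the required accuracy. Moreover, every consistent candidate satisfies $\|G'-G\|_{\rm op}\le\mu$.

Consider a round that enlarges $B$. If all the added witnesses were covered, Lemma 5.2 would place both candidates within $7\Lambda Y\sqrt{N\mu}=\eta/2$ of the truth on the chosen test. This contradicts their disagreement. So some added test $g$ has $\|v(g)\|_B>1$.

Adding $g$ multiplies $\det(I+\mu^{-1}VV^*)$ by $1+\|v(g)\|_B^2>2$, and adding further tests cannot decrease this determinant. After $k$ such rounds, $B$ has at most $m_k=1+4\Lambda YNk$ members. Their vectors have norm at most 1 and lie in a space of dimension at most $N$. Hence
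$$2^k\le(1+m_k/\mu)^N.$$
The least $k$ that violates this inequality is $\bar k=O(N\log(\Lambda YN/\mu))$, so MERGE stops within $\bar k$ rounds. To bound the cost when estimates are inaccurate, we return an arbitrary candidate if this limit is exceeded or if no candidate is consistent.

Every Gram matrix has order at most $m=m_{\bar k}(1+KY)$. Estimate each entry to within $\mu/(2m)$ using fresh mirror experiments. By Lemma 5.1, Hoeffding's inequality and a union bound, $O\big(m^2\mu^{-2}\log(\bar km/\theta)\big)$ experiments per entry make all estimates accurate with probability at least $1-\theta$. Each experiment, including recovery, takes at most $2\Lambda+3+L$ attempts in expectation. ∎

### A.7 Proof of Theorem 5.4

We prove the bound with $6\theta$ in place of $\theta$, which only changes $C$. Put
$$H=\lceil L/\theta\rceil,\qquad\Lambda=rH,\qquad\eta=\frac{\theta}{(H+L)(4N^2YH)^r},$$
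and run MERGE. By Theorem 5.3, its expected duration is $T_0\le n^{O(r)}$. It ends at a fresh drop.

For a deterministic $r$-plan policy $\pi$, define
$$U(\pi)=\sum_{t=0}^{H-1}\Pr\nolimits^\pi[\tau>t]+L\Pr\nolimits^\pi[\tau>H].$$
By Assumption 3.3, following $\pi$ for $H$ attempts and then grasping at random succeeds in expected time at most $U(\pi)$. By Markov's inequality, $U(\pi)\le(1+\theta)\mathbb E^\pi[\tau]$.

The learner chooses $\hat\pi$ to minimize $U$ in the returned model. This is a minimum over finitely many behaviors on the first $H$ attempts. In every later drop, the learner follows $\hat\pi$ for $H$ attempts and then grasps at random.

Suppose MERGE succeeds. By Lemma 4.1, the two models' values of $U$ differ by at most $\theta$ for every $r$-plan policy. Randomized policies are mixtures of deterministic ones, and $\tau_r^*\ge1$, so
$$U(\hat\pi)\le(1+\theta)\tau_r^*+2\theta\le(1+3\theta)\tau_r^*.$$

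By Wald's identity, independent drops of mean length at most $\bar\tau$ yield at least $t/\bar\tau-1$ expected successes in $t$ attempts. MERGE succeeds with probability at least $1-\theta$, and hence
$$TJ_T\ge\frac{(1-\theta)T-T_0}{(1+3\theta)\tau_r^*}-1.$$
Random grasping is a randomized one-plan policy, so $\tau_r^*\le L$. For $T\ge\max(T_0,L)/\theta$, we conclude that
$$J_T\ge\Big(\frac{1-2\theta}{1+3\theta}-\theta\Big)J_r^*\ge(1-6\theta)J_r^*.\qquad∎$$
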